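\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\xsol}{x^{\mathrm{sol}}}
\newcommand{\xopt}{x^{\mathrm{opt}}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Lc}{L_{\mathrm{c}}}

\title{Parallel Greedy Maximization on a Given Network:\\ When Do the Losses Multiply?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed greedy algorithm loses performance when some agents cannot observe one another, and also when $n$ agents must finish within $q<n$ iterations. We ask how these two losses combine. Say that a network has loss $a$ if its competitive ratio is $1/(1+a)$. The deadline alone is known to cause a loss of $r=\lceil n/q\rceil$ or $r-1$. We show that a network of loss $a$ can always meet the deadline with loss at most $ar$. For weighted set cover, $ar$ is the exact worst case for all positive integers $a$ and $r$. The product is caused by the direction of the links: if they may be used either way, the loss for set cover is at most $a+r$. The losses fail to add for general submodular objectives as well. We construct networks of loss at most $r$ on which every way of meeting the deadline has loss at least $r^{1.19}-1$.
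\end{abstract}

\section{Introduction}

Teams of sensors or robots are often asked to maximize an objective with diminishing returns, such as the area they cover or the information they collect \cite{krause,corah}. If the agents decide one at a time, each maximizing its marginal contribution given all earlier decisions, the team obtains at least half of the optimal value \cite{fisher}. This guarantee uses two resources: a link between every pair of agents, and one iteration per agent.

The cost of giving up either resource has been studied. Gharesifard and Smith \cite{gs} and Grimsman, Ali, Hespanha and Marden \cite{gahm} bound the competitive ratio when agents observe only their neighbors in a given graph. Sun, Grimsman and Marden \cite{sgm} allow any graph, but require $n$ agents to finish in $q$ iterations. With $r=\lceil n/q\rceil$, the best ratio is then $1/(r+1)$, attained by $r$ disjoint cliques, except that it is $1/r$ when $n\equiv1\pmod q$. Konda, Grimsman and Marden \cite{konda} study running time on a given network, but they relay every decision to all later agents, so no information is lost. See \cite{survey} for a recent survey.

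We consider a designer who lacks both resources. The network is given, and meeting the deadline means leaving some of its links unused. To our knowledge, the following questions have not been considered:
\begin{itemize}
\item Do the loss from the network and the loss from the deadline add, or do they multiply? If they add, a network that already loses a factor $r$ can be run with $r$ agents per iteration at only a constant-factor cost.
\item Does it matter whether each link has a fixed direction? On a complete network it does not, because all orders of the agents are equivalent.
\end{itemize}
The bounds in \cite{gahm,sgm} suggest that the losses add, and they do on every perfect graph. Our results are as follows.
\begin{enumerate}
\item Theorem \ref{thm:product} shows that the combined loss is at most $r$ times the loss of the network. For weighted set cover this product is attained exactly, however large the two factors are.
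\item Theorem \ref{thm:sum} shows that with two-way links the losses for weighted set cover add.
\item Theorem \ref{thm:general} shows that for general submodular objectives and one-way links, the combined loss can exceed the sum by a polynomial factor.
\end{enumerate}
This settles both questions for weighted set cover. For general objectives it rules out additivity on one-way links, but we do not determine the exact worst case there.

Section \ref{sec:model} sets up the model. Sections \ref{sec:oneway}--\ref{sec:general} present the three theorems, and the longer proofs are in the appendices.

\section{Model}\label{sec:model}

\subsection{The Greedy Algorithm on an Information Graph}

A \emph{polymatroid} is a monotone submodular set function $f$ with $f(\emptyset)=0$. We write $f(A\mid B)=f(A\cup B)-f(B)$. The agents $[n]=\{1,\dots,n\}$, $n\ge2$, have disjoint, finite, nonempty decision sets $X_i$, and the objective $f$ is a polymatroid on their union. A profile $x$ selects one decision per agent, $x_A$ denotes the decisions of the agents in $A$, and $\xopt$ is a profile of maximum value. In \emph{weighted set cover}, each decision covers a set of weighted targets, and $f$ is the total weight covered.

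An \emph{information graph} $G$ is a graph on $[n]$, or on any linearly ordered set. Agent $i$ observes $\Nb_i=\{j<i: ji\in E(G)\}$ and selects
\begin{equation}
\xsol_i\in\argmax_{x_i\in X_i} f(x_i\mid \xsol_{\Nb_i}).
\end{equation}
The competitive ratio $\gamma(G)$ is the infimum of $f(\xsol)/f(\xopt)$ over all instances and all ways of breaking ties.

\begin{definition}
The \emph{loss} of $G$ is $L(G)=1/\gamma(G)-1$. The \emph{set cover loss} $\Lc(G)\le L(G)$ is defined in the same way, using only weighted set cover instances.
\end{definition}

\subsection{Networks and Deadlines}

Let $1\le q\le n$ and $r=\lceil n/q\rceil$. As in \cite{sgm}, $\mathcal G_{n,q}$ is the set of graphs that can be executed in $q$ iterations. That is, $G\in\mathcal G_{n,q}$ if some \emph{assignment} $P:[n]\to[q]$ has $P(j)<P(i)$ whenever $j\in\Nb_i$.

The available links form an information graph $H$, which we call the \emph{network}. The best loss under the deadline is
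\begin{equation}
L(H,q)=\min\{L(G): G\in\mathcal G_{n,q},\ E(G)\subseteq E(H)\}.
\end{equation}
Here links are \emph{one-way}: they carry decisions from lower to higher names. The assignment is otherwise unrestricted and need not be monotone. If links are \emph{two-way}, the designer may first rename the agents, and we write $L^{\leftrightarrow}(H,q)$ for the minimum over all renamings. We define $\Lc(H,q)$ and $\Lc^{\leftrightarrow}(H,q)$ likewise. In this notation $L(K_n)=1$, and \cite[Theorem 2]{sgm} gives $L(K_n,q)\in\{r-1,r\}$.

\subsection{Preliminary: Bounds on the Loss}

Let $\alpha(G)$ be the independence number and $\theta(G)$ the clique cover number. The fractional clique cover number $\theta^*(G)$ is the least total weight that can be placed on cliques so that each vertex is covered with weight at least $1$. We also use
\begin{equation}
\beta(G)=\sup\Big\{\sum_i h(i\mid\Nb_i):\ h\text{ a polymatroid on }V(G),\ h(V(G))=1\Big\}.
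\end{equation}
An agent is \emph{observed} if it lies in some $\Nb_i$. The unobserved agents form an independent set. If $O$ is the set of observed agents, the standard greedy analysis \cite{gahm,sgm} gives
\begin{equation}\label{eq:basic}
f(\xopt)\le f(\xsol_O)+\sum_i f(\xopt_i\mid \xsol_O)\le f(\xsol_O)+\sum_i f(\xsol_i\mid \xsol_{\Nb_i}).
\end{equation}
The first step uses monotonicity and submodularity. The second uses $\Nb_i\subseteq O$ and the greedy rule.

\begin{lemma}\label{lem:beta}
We have $L(G)\le\beta(G)\le\theta^*(G)$. Moreover, $\beta$ does not increase on passing to an induced subgraph, and it is subadditive over disjoint unions.
\end{lemma}

\begin{proof}
The inequalities follow the argument of \cite{gahm}. For the first, take $h(A)=f(\xsol_A)/f(\xsol)$ in \eqref{eq:basic}. For the second, each clique $K$ has $\sum_{i\in K}h(i\mid\Nb_i)\le h(K)\le1$, and we sum over a fractional cover. For the last two claims, extend a polymatroid on $T$ by $A\mapsto h(A\cap T)$, or restrict a polymatroid to each part of the union.
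\end{proof}

For set cover, the lower bounds on the loss from \cite{gahm} are exact.

\begin{lemma}\label{lem:cover}
If some maximum independent set of $G$ contains an observed agent, then $\Lc(G)=\alpha(G)$. Otherwise $\Lc(G)=\alpha(G)-1$.
\end{lemma}

\begin{proof}
Let $J$ be a maximum independent set, and take unit-weight targets $y_0$ and $y_j$, $j\in J$. Agent $j\in J$ may cover $y_0$ or $y_j$, and the other agents cover nothing. Greedy can obtain $1$, while the optimum is $|J|$. If some agent observes a member of $J$, give it the further option $y_0$. It may decline this option in the greedy run, and the optimum becomes $|J|+1$.

Conversely, let $U$ be the set of agents that cover a given target in $\xsol$. The set $U_0=\{i\in U:\Nb_i\cap U=\emptyset\}$ is independent. The right side of \eqref{eq:basic} counts the target $|U_0|$ times, and once more if $U$ meets $O$. The count is thus at most $\alpha(G)+1$, and equality requires that $U_0$ is maximum and $U$ meets $O$. In that case $U_0$ meets $O$, since either $U=U_0$ or the first agent of $U\setminus U_0$ observes a member of $U_0$.
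\end{proof}

\section{Parallelization over One-Way Links}\label{sec:oneway}

Partition $H$ into $\theta=\theta(H)$ cliques, and cut each clique into pieces of at most $q$ agents. At most $\theta+\lfloor(n-\theta)/q\rfloor\le\theta+r-1$ pieces are needed. By Lemmas \ref{lem:beta} and \ref{lem:cover},
\begin{equation}\label{eq:perfect}
L(H,q)\le L(H)+r\qquad\text{whenever }\alpha(H)=\theta(H).
\end{equation}
Our main result shows that for a general network the sum must be replaced by a product.

\begin{theorem}\label{thm:product}
Every network $H$ satisfies
\begin{equation}\label{eq:product}
L(H,q)\le r\,L(H)\qquad\text{and}\qquad \Lc(H,q)\le r\,\Lc(H).
\end{equation}
For all positive integers $a,r$ and all sufficiently large $q$, there is a network $H$ on $n=qr$ agents with
\begin{equation}\label{eq:tight}
\Lc(H)=\alpha(H)=a\qquad\text{and}\qquad\Lc(H,q)=ar.
\end{equation}
\end{theorem}

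Thus the deadline can lower the competitive ratio for set cover from $1/(a+1)$ to exactly $1/(ar+1)$, and no further. The case $a=1$ is the ratio $1/(r+1)$ of \cite{sgm}.

The upper bound uses the following lemma, proved in Appendix \ref{app:thread}.

\begin{lemma}\label{lem:thread}
If $T\subseteq[n]$ omits agent $n-1$ or agent $n$, then $\beta(H[T])\le L(H)$ and $\alpha(H[T])\le\Lc(H)$.
\end{lemma}

For $r=1$, take $G=H$. For $r\ge2$, split the agents into residue classes modulo $r$, as in \cite{sgm}, and keep only the links inside each class. A class has at most $q$ agents and omits $n-1$ or $n$. So $G\in\mathcal G_{n,q}$, with $L(G)\le\beta(G)\le rL(H)$ and $\Lc(G)\le\alpha(G)\le r\Lc(H)$. This proves \eqref{eq:product}.

This schedule ignores the structure of $H$, yet by \eqref{eq:tight} it is optimal in the worst case. To see why, call agents $u_1<\dots<u_r$ \emph{falling} if $P(u_1)\ge\dots\ge P(u_r)$. No link among them can be used. The designer can choose whether falling tuples consist of nearby or distant names. However, a random tuple whose gaps have random orders of magnitude is falling with probability $1/\operatorname{polylog}n$ under any assignment of small loss. We sample many groups of $a$ such tuples and delete the links between different tuples of each group. We use enough groups that every assignment makes all tuples of some group fall, which gives $ar$ independent agents. We use few enough that $\alpha(H)$ stays at $a$. The full proof is in Appendix \ref{app:tight}.

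In graph terms, $H$ is an acyclic digraph of independence number $a$ in which destroying all directed paths on more than $n/r$ vertices raises the independence number to $ar$. This resembles the depth-robust graphs of Erd\H{o}s, Graham and Szemer\'edi \cite{egs} and the digraphs of Fox and Sudakov \cite{fox}, although both of those concern the deletion of vertices.

\section{Parallelization over Two-Way Links}\label{sec:twoway}

The product disappears when the designer may choose the order of the agents.

\begin{theorem}\label{thm:sum}
Every network $H$ with independence number $\alpha$ satisfies
\begin{equation}\label{eq:sum}
\Lc^{\leftrightarrow}(H,q)\le\alpha+\Big\lfloor\frac{n-\alpha}{q}\Big\rfloor\le\Lc(H)+r.
\end{equation}
The first inequality is attained by some network whenever $q$ does not divide $n-\alpha$. For general objectives,
\begin{equation}\label{eq:frac}
L^{\leftrightarrow}(H,q)\le\big(\sqrt{\theta^*(H)}+\sqrt r\big)^2 .
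\end{equation}
\end{theorem}

On the networks of Theorem \ref{thm:product}, making the same links two-way therefore reduces the set cover loss from $ar$ to at most $a+r-1$. The schedule behind \eqref{eq:sum} places agents that could not observe one another anyway in the same iteration. One-way links can defeat it, because the links between such sets may point backward in time. The proof is in Appendix \ref{app:sum}.

\section{General Submodular Objectives}\label{sec:general}

Theorem \ref{thm:product} leaves open whether \eqref{eq:perfect} holds for all networks up to a constant factor, since its networks may have $L(H)$ much larger than $\Lc(H)$. The next result shows that it does not.

\begin{theorem}\label{thm:general}
For every $r=2^d$ with $d\ge1$, there are an integer $q$ and a network $H$ on $n=qr$ agents such that
\begin{equation}
L(H)\le r\qquad\text{and}\qquad L(H,q)\ge 12^{d/3}-1\ge r^{1.19}-1 .
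\end{equation}
\end{theorem}

The bound $L(H)\le r$ cannot come from a clique cover, even a fractional one. Indeed, every network satisfies
\begin{equation}\label{eq:log}
L(H,q)\le r+\theta^*(H)(1+\ln r)+1 .
\end{equation}
To see this, draw $k=\lceil\theta^*\ln r\rceil$ cliques independently, in proportion to their weights in an optimal fractional cover. Each agent is missed with probability at most $1/r$, so some outcome misses at most $q$ agents. Keep all links among the missed agents, partition the others into at most $k+r$ cliques of size at most $q$, and apply Lemma \ref{lem:beta}.

We therefore need another way to certify a small loss. A \emph{non-edge} is a pair of distinct nonadjacent vertices.

\begin{definition}
An information graph is \emph{nested} if, whenever $u<v\le w<w'$ and $uw$, $uw'$, $vw'$ are non-edges, $vw$ is also a non-edge. In particular, $v\ne w$.
\end{definition}

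\begin{lemma}\label{lem:nested}
A nested graph has $\beta\le2$.
\end{lemma}

\begin{proof}
For a non-edge $uw$ with $u<w$, let $Y(u,w)=[u-1]\cup\Nb_w$. Add the earlier non-neighbors of $w$ to $\Nb_w$ in increasing order. Telescoping gives
\begin{subequations}
\begin{align}
h(w\mid\Nb_w)-h(w\mid[w-1])&=\sum_u\big(h(w\mid Y(u,w))-h(w\mid Y(u,w)\cup\{u\})\big)\\
&=\sum_u\big(h(u\mid Y(u,w))-h(u\mid Y(u,w)\cup\{w\})\big),\label{eq:swap}
\end{align}
\end{subequations}
where $u$ ranges over those non-neighbors. If $w<w'$ are later non-neighbors of $u$, nestedness says that $Y(u,w)\cup\{w\}\subseteq Y(u,w')$. Hence, for fixed $u$, the terms of \eqref{eq:swap} sum over $w$ to at most $h(u\mid[u-1])$. It follows that
\[
\sum_w h(w\mid\Nb_w)\le\sum_w h(w\mid[w-1])+\sum_u h(u\mid[u-1])=2h([n]).\qedhere
\]
\end{proof}

In Appendix \ref{app:general} we build nested graphs on which any appreciable parallelism creates three independent agents. Composing $d$ of them by lexicographic products proves Theorem \ref{thm:general}. Such products were used to amplify gaps for submodular inequalities by Blasiak, Kleinberg and Lubetzky \cite{bkl}.

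Theorem 1 of \cite{gahm} also states that $\gamma(G)\le1/\theta^*(G)$, which together with \eqref{eq:log} would contradict Theorem \ref{thm:general}. That inequality does not hold for all graphs: the graphs of Lemma \ref{lem:gadget} have $\gamma\ge1/3$ and arbitrarily large $\theta^*$. Its proof needs each set $\Nb_i\cup\{i\}$ to have weight at most $1$, but imposes this only on cliques. The version with $\alpha(G)$ used in \cite{sgm} is unaffected.

\section{Conclusion}

For weighted set cover, the losses from missing links and from a deadline multiply when links are one-way and add when links are two-way. For general submodular objectives and one-way links, the product is an upper bound and the sum is not.

Two questions remain open. For networks with $L(H)\le r$, the worst value of $L(H,q)$ grows with an exponent between $1.19$ and $2$ in $r$, and we do not know which. We also do not know whether $\theta^*(H)$ in \eqref{eq:frac} can be replaced by $O(L(H))$.

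\appendix

\section{Proof of Lemma \ref{lem:thread}}\label{app:thread}

Suppose that $\alpha(H[T])>\Lc(H)$. By Lemma \ref{lem:cover}, $T$ contains a maximum independent set $J$ of $H$, and no maximum independent set contains an observed agent. Agent $n$ then has no neighbor in $J$, so $n\in J$, and hence $n-1\notin T$. Agent $n-1$ must have a neighbor in $J$, and this can only be $n$. Replacing $n$ by $n-1$ gives a maximum independent set with an observed agent, a contradiction.

For the bound on $\beta$, Lemma \ref{lem:beta} lets us assume $T=[n]\setminus\{y\}$ with $y\in\{n-1,n\}$. Let $h$ be a polymatroid on $T$ with $h(T)=1$, and let $b_i=h(i\mid\Nb_i\cap T)$. It suffices to give an instance on $H$ with greedy value $1$ and optimum at least $1+\sum_{i\in T}b_i$.

Each decision will be a set of atoms, and a set of decisions has the value of its union. The elements of $T$ are atoms valued by $h$. Each occurrence of $\pi(b)$ below is a new atom that adds $b$ to the value of any set. Such an objective is a polymatroid.

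Suppose first that $y$ is unobserved. Give $y$ the single decision $T$, and give each $i\in T$ the decisions $\{i\}$ and $\{\pi(b_i)\}$. Greedy may select $\{i\}$ for all $i$, with value $1$. The second decisions give $1+\sum_i b_i$.

Otherwise $y=n-1$ is observed by $n$. Let $\rho=h(\Nb_{n-1})$, $\sigma=h(\Nb_n\cap T)$ and $\mu=\max\{0,\rho-\sigma\}$. Add an atom $c$ with
\[
h(A\cup\{c\})=\min\{1,\,h(A)+1-\rho\},\qquad A\subseteq T.
\]
The extension is a polymatroid, because the right side is monotone and submodular in $A$, and $h(c\mid A)=\min\{1-h(A),1-\rho\}$ is nonnegative and nonincreasing. Agents $i\le n-2$ have the same decisions as before. Agent $n-1$ has the decisions $\{c\}$ and $\Nb_{n-1}\cup\{\pi(1-\rho)\}$. Agent $n$ has the decisions $T$ and $\{c,\pi(\mu)\}$.

If all earlier agents take their first decisions, both decisions of agent $n-1$ have marginal value $1-\rho$, and both decisions of agent $n$ have marginal value $\mu$. So the first decisions form a greedy solution, of value $1$. The second decisions have value
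\[
\sum_{i\le n-2}b_i+h(\Nb_{n-1}\cup\{c\})+(1-\rho)+\mu\ \ge\ \sum_{i\le n-2}b_i+1+(1-\sigma).
\]
Since $b_n\le1-\sigma$, this completes the proof. \hfill$\blacksquare$

\section{Proof of Tightness in Theorem \ref{thm:product}}\label{app:tight}

Fix $a$ and $r$, and let $n=qr$ be large. Implied constants depend only on $a$ and $r$.

\subsection*{Random tuples}

Let $\Lambda=\lfloor\log_2n\rfloor+1$. A \emph{random tuple} $(u_1,\dots,u_r)\in[n]^r$ is drawn as follows. Independently for each $k<r$, choose $g_k$ uniformly from the $\Lambda$ powers of two in $[n]$, and then $d_k$ uniformly from $[3g_k]$. Choose $u_1$ uniformly from $[n]$, and set $u_{k+1}\equiv u_k+d_k\pmod n$. Each coordinate is uniform on $[n]$.

A map $P$ from a subset of $[n]$ to $[q]$ is \emph{crowded} if at least $q/(2ar)$ values are each taken at least $r$ times. A tuple is \emph{falling} for $P$ if it lies in the domain of $P$, $u_1<\dots<u_r$, and $P(u_1)\ge\dots\ge P(u_r)$.

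The next proof groups tuples by the scales of their gaps and then recombines them. This idea is due to Newman, Rabinovich, Rajendraprasad and Sohler \cite{nrrs}, who used it to test for monotone patterns; see also \cite{bclw}.

\begin{lemma}\label{lem:falling}
For large $n$ and every crowded $P$, a random tuple is falling with probability at least $\Lambda^{-r^2}$.
\end{lemma}

\begin{proof}
For each value $t$ taken at least $r$ times, fix $v_1(t)<\dots<v_r(t)$ in $P^{-1}(t)$. By the pigeonhole principle, there are powers of two $g_1,\dots,g_{r-1}$ and a set $R_r$ of $M\ge q\Lambda^{1-r}/(2ar)$ values such that
\[
g_k\le v_{k+1}(t)-v_k(t)<2g_k\qquad(t\in R_r,\ k<r).
\]
Write $t\sim_k t'$ if $\lceil v_k(t)/g_k\rceil=\lceil v_k(t')/g_k\rceil$. This relation has at most $2n/g_k$ classes. Let $s_k=Mg_k/(4nr)$.

For $k=r-1,\dots,1$, obtain $R_k$ from $R_{k+1}$ by deleting the $\lfloor s_k\rfloor$ smallest members of each $\sim_k$-class, or the whole class if it is smaller. Each step deletes at most $M/(2r)$ values, so $|R_1|\ge M/2$. For each $t\in R_k$, at least $s_k$ values $t'\in R_{k+1}$ satisfy $t'\le t$ and $t'\sim_k t$, counting $t$ itself. Hence there are at least $\frac M2\prod_{k<r}s_k$ sequences $t_1\ge\dots\ge t_r$ with $t_k\in R_k$ and $t_k\sim_k t_{k+1}$.

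For such a sequence, put $u_k=v_k(t_k)$. Then $P(u_k)=t_k$, so different sequences give different tuples. Moreover,
\[
u_{k+1}-u_k=\big(v_{k+1}(t_{k+1})-v_k(t_{k+1})\big)+\big(v_k(t_{k+1})-v_k(t_k)\big)\in(0,3g_k).
\]
Each of these tuples is therefore falling, and is drawn with probability at least $\Lambda^{1-r}/(n\prod_{k<r}3g_k)$. The total probability is at least $\Lambda^{1-r}(M/(12nr))^r=\Omega(\Lambda^{1-r^2})$.
\end{proof}

\subsection*{The network}

We use the deletion method of Erd\H{o}s \cite{erdos}. Draw $m=\lceil n^{5/4}\rceil$ independent \emph{groups}, each consisting of $a$ independent random tuples. A group \emph{separates} $u$ and $v$ if $u$ occurs in one of its tuples and $v$ in another. For any $u,v$, equal or not, a given group does so with probability $O(n^{-2})$. A \emph{defect} is one of the following:
\begin{enumerate}
\item[(i)] a group that separates some agent from itself;
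\item[(ii)] two groups, one of which separates two agents occurring in the other;
\item[(iii)] three groups that respectively separate the three pairs of some triple of agents.
\end{enumerate}
The expected number of defects is $O(m/n+m^2/n^2+m^3/n^3)=O(n^{3/4})$. With probability $1-o(1)$ there are at most $n$.

Fix a crowded $P$. By Lemma \ref{lem:falling}, the number of groups whose tuples all fall is binomial with mean at least $m\Lambda^{-ar^2}\ge n^{6/5}$. By Chernoff's bound, it is at most $n$ with probability at most $\exp(-n^{6/5}/8)$. There are at most $(q+1)^n$ maps $P$. So some outcome has at most $n$ defects and, for every crowded $P$, more than $n$ such groups.

Fix this outcome and discard one group from each defect. No defect remains, and every crowded $P$ still has a group whose tuples all fall. Let $H$ contain every pair of agents that no remaining group separates.

We claim that $\alpha(H)\le a$. Let $J$ be independent with $|J|\ge2$. By (ii), each pair in $J$ is separated by exactly one group. By (ii) and (iii), the three pairs of any triple in $J$ are separated by the same group. Hence a single group separates all pairs in $J$. Its tuples are disjoint by (i), so each contains at most one member of $J$. This proves the claim.

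\subsection*{The deadline}

Let $G\in\mathcal G_{n,q}$ be a subgraph of $H$, with assignment $P$. We show that $\Lc(G)\ge ar$. By Lemma \ref{lem:cover} we may assume $\alpha(G)\le ar$. Then each iteration has at most $ar$ agents, and at most $ar$ agents are unobserved in $G$.

If $q'$ iterations have at least $r$ agents, then $qr\le(r-1)q+arq'$, so $q'\ge q/(ar)$. At least $q'-ar\ge q/(2ar)$ of these iterations contain only observed agents. The restriction of $P$ to the observed agents is therefore crowded, and some remaining group has all its tuples falling for this restriction.

This group consists of $ar$ distinct observed agents. Agents in different tuples are nonadjacent in $H$. Agents in the same tuple are nonadjacent in $G$, because the tuple is falling. So the group is a maximum independent set of $G$, and $\Lc(G)=ar$ by Lemma \ref{lem:cover}. Together with \eqref{eq:product}, this gives
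\[
ar\le\Lc(H,q)\le r\Lc(H)\le r\alpha(H)\le ar,
\]
which proves \eqref{eq:tight}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:sum}}\label{app:sum}

With two-way links, any subgraph with a proper coloring $P:[n]\to[q]$ is feasible: rename the agents in order of color.

Repeatedly remove a maximum independent set from what remains of $H$. Call these sets $J_1,J_2,\dots$, with sizes $\alpha=a_1\ge a_2\ge\cdots$, and pad the sequence with empty sets. For $k\ge0$, let $T_k=J_{kq+1}\cup\dots\cup J_{kq+q}$, and let $G$ keep only the links inside each $T_k$. Then $G$ is $q$-colorable and $\alpha(H[T_k])=a_{kq+1}$. For $k\ge1$, we have $qa_{kq+1}\le a_{(k-1)q+2}+\dots+a_{kq+1}$. Summing over $k$,
\[
\alpha(G)=\sum_{k\ge0}a_{kq+1}\le\alpha+\frac{n-\alpha}{q}.
\]
Both inequalities in \eqref{eq:sum} now follow from Lemma \ref{lem:cover}, since $\lfloor(n-\alpha)/q\rfloor\le r-1$.

For tightness, let $H$ consist of $\alpha-1$ isolated agents and a clique $K$, and put $s=\lfloor(n-\alpha)/q\rfloor$. If $q\nmid n-\alpha$, then $|K|\ge qs+2$. Any feasible $G$ has an iteration with at least $s+1$ agents of $K$, so $\alpha(G)\ge\alpha+s$. If equality holds, at least two iterations have $s+1$ agents of $K$, and $G$ has two different maximum independent sets. Their union is not independent, so one of them contains an observed agent. In either case $\Lc(G)\ge\alpha+s$.

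To prove \eqref{eq:frac}, fix $p\in(0,1)$. Remove disjoint cliques of size $\lceil pq\rceil\le q$ for as long as possible. There are at most $r/p$ of them, and each becomes a component of $G$. In the remaining set $W$, every clique has fewer than $pq$ agents.

Restrict an optimal fractional clique cover of $H$ to $W$, and color the agents of $W$ one at a time. When agent $v$ is colored, say that a clique $K\ni v$ \emph{blocks} the colors already used in $K$. Each clique blocks fewer than $pq$ colors. So some color is blocked by at most a fraction $p$ of the weight covering $v$, and we give $v$ that color. Let $G$ keep all links of $H[W]$ between different colors.

For each clique $K$ of the cover, let $K'$ consist of the first agent of $K$ to receive each color. Then $K'$ is a clique of $G$, and these cliques cover every agent of $W$ with weight at least $1-p$. By Lemma \ref{lem:beta},
\[
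L(G)\le\theta^*(G)\le\frac rp+\frac{\theta^*(H)}{1-p}.
\]
Taking $p=\sqrt r/(\sqrt r+\sqrt{\theta^*(H)})$ gives \eqref{eq:frac}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

We write $|H|$ for the number of vertices of $H$. Let $U\subseteq V(H)$ and $P:U\to\mathbb Z$. Two vertices $u<v$ of $U$ are \emph{blind} if $uv$ is a non-edge or $P(u)\ge P(v)$. They are \emph{tied} if $P(u)=P(v)$. Let $\alpha(U,P)$ be the largest size of a pairwise blind subset of $U$. If a subgraph $G$ of $H$ has assignment $P$, then $\alpha(G)\ge\alpha(V(H),P)$.

\subsection*{A nested graph that resists parallelization}

\begin{lemma}\label{lem:base}
For every $\eta\in(0,1)$ there is an information graph $B$ with $|B|$ even such that every clique has fewer than $\eta|B|$ vertices, and there are no $u<v\le w<w'$ for which $uw$, $uw'$, $vw'$ are all non-edges.
\end{lemma}

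\begin{proof}
Take $2^D$ vertices, with $D\eta^2\ge3$. For every dyadic interval of length at least $2$, independently choose a uniform perfect matching between its two halves. The matched pairs are the non-edges of $B$. They form a randomly twisted hypercube \cite{twisted}.

Suppose $u<v\le w<w'$ are as in the statement. In the smallest dyadic interval containing $u$ and $w'$, the only non-neighbor of $u$ in the right half is $w'$. So $w$, and hence $v$, lies in the left half. Then $w'$ has two non-neighbors in the left half, a contradiction.

Now fix a vertex set $U$ of density at least $\eta$. Suppose it has densities $z_0,z_1$ in the halves of a dyadic interval $I$. The matching of $I$ has no pair inside $U$ with probability at most $(1-z_1)^{z_0|I|/2}\le\exp(-z_0z_1|I|/2)$. Let $e_j\in[\eta^2,1]$ be the mean squared density of $U$ in the dyadic intervals of length $2^j$. The mean of $z_0z_1$ over these intervals is $2e_j-e_{j-1}$, and
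\[
\sum_{j=1}^D(2e_j-e_{j-1})\ge D\eta^2-1\ge2 .
\]
So $U$ is a clique with probability at most $\exp(-2^D)$. A union bound over the $2^{2^D}$ vertex sets completes the proof.
\end{proof}

\begin{lemma}\label{lem:gadget}
For every $\delta>0$ there is a nested graph $\Gamma$ with $|\Gamma|$ even such that:
\begin{enumerate}
\item[(a)] every clique has at most $\delta|\Gamma|$ vertices;
\item[(b)] if $\alpha(U,P)\le2$, then $U$ contains at most $\delta|\Gamma|$ disjoint tied pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $s\ge\max\{2,3/\delta\}$. Put $\varepsilon=1/s$, $\eta=\varepsilon^2/5$ and $\ell=5s^2(s-1)$. Take $B$ from Lemma \ref{lem:base}, and let $b=|B|$ and $\Gamma_0=B$. The vertices of $\Gamma_k$ are arranged in consecutive intervals
\[
S_1,R_1,S_2,R_2,\dots,S_b,R_b .
\]
Each \emph{spacer} $S_j$ consists of $\ell$ consecutive copies of $\Gamma_{k-1}$. Each \emph{run} $R_j$ has $|S_j|/(s-1)$ vertices, which is a fraction $\varepsilon$ of the \emph{unit} $S_j\cup R_j$. The non-edges of $\Gamma_k$ are those inside the copies of $\Gamma_{k-1}$, together with all pairs between $R_i$ and $R_j$ for each non-edge $ij$ of $B$. The size $|\Gamma_k|$ is a multiple of $b$, hence even.

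We check by induction that $\Gamma_k$ is nested. Four vertices $u<v\le w<w'$ as in the definition are connected by non-edges. So they lie in one copy of $\Gamma_{k-1}$, or they all lie in runs. In the latter case, Lemma \ref{lem:base} forces $u,v$ to share a run or $w,w'$ to share a run. Either way, $vw$ is a non-edge.

A clique of $\Gamma_k$ meets at most $\eta b$ runs. By induction, it contains at most a fraction $\eta$ of each copy of $\Gamma_{k-1}$. So it has at most $\eta|\Gamma_k|$ vertices, which gives (a).

For (b), let $W$ consist of any number of consecutive copies of $\Gamma_k$, with all edges between different copies. Let $\alpha(U,P)\le2$ in $W$, and consider a family of disjoint tied pairs in $U$. Let $m_k\le1$ be the supremum, over all these choices, of the number of pairs divided by $|W|$. We claim that for $k\ge1$,
\begin{equation}\label{eq:rec}
m_k\le\max\{\varepsilon,(1-\varepsilon)m_{k-1}\}+\varepsilon^2 .
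\end{equation}

Let $i<j$ be a pair of the family, tied at time $t$. The vertices of $U$ strictly between $i$ and $j$ with $P\le t$ form a clique, since a non-edge among them would form a blind triple with $i$. Those with $P>t$ form a clique for the same reason, using $j$. Call a copy of $\Gamma_{k-1}$ \emph{spanned} if it lies strictly between the ends of some pair of the family. Then $U$ contains at most a fraction $2\eta$ of each spanned copy. We discard three kinds of pairs.
\begin{itemize}
\item Pairs with an end in a spanned copy. There are at most $2\eta|W|$.
\item Pairs inside a single run. Within one copy of $\Gamma_k$, the runs containing such pairs correspond to a clique of $B$, since otherwise there is a blind triple. So there are at most $\eta|W|$.
\item The remaining pairs with one end in a spacer and the other outside that spacer. Consider those leaving a given spacer to the right. Their left ends lie in a single copy of $\Gamma_{k-1}$, because every later copy in the spacer is spanned. The symmetric statement holds for pairs leaving to the left. So there are at most $2|W|/\ell\le2\eta|W|$.
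\end{itemize}
In total, at most $5\eta|W|=\varepsilon^2|W|$ pairs are discarded. Every other pair lies in one spacer or joins two different runs. Charge it to the unit containing its right end.

If a unit $S_j\cup R_j$ is charged with a pair joining two runs, then all copies in $S_j$ are spanned, so no remaining pair lies in $S_j$. The unit is then charged at most $|R_j|$ times. Otherwise it is charged at most $m_{k-1}|S_j|$ times. This proves \eqref{eq:rec}.

By induction, \eqref{eq:rec} gives $m_k\le2\varepsilon+(1-\varepsilon)^k$. For large $k$ this is at most $3\varepsilon\le\delta$, and we take $\Gamma=\Gamma_k$.
\end{proof}

\subsection*{Composition}

\begin{lemma}\label{lem:compose}
For all integers $d\ge0$ and $A_0\ge1$ and every $\delta>0$, there is an information graph $H$ such that $2^d$ divides $|H|$, $\beta(H)\le2^d$, and
\begin{equation}\label{eq:capacity}
|U|\le\delta|H|+6^{-d}\,\alpha(U,P)^3\,|P(U)|\qquad\text{whenever }\alpha(U,P)\le A_0 .
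\end{equation}
\end{lemma}

\begin{proof}
For $d=0$, take a single vertex. For $d\ge1$, take $\Gamma$ from Lemma \ref{lem:gadget} with parameter $\delta/6$, and put $N=|\Gamma|$ and $K=N^{NA_0}$. Let $H'$ be given by induction for $d-1$, $A_0$ and $\delta/(2K)$. Form $H$ from consecutive copies $V_1,\dots,V_N$ of $H'$, called \emph{blocks}. Join $V_i$ completely to $V_j$ if $ij\in E(\Gamma)$, and put no edges between them otherwise. Since $N$ is even, $2^d$ divides $|H|$.

Let $h$ be a polymatroid on $V(H)$, and let $Z_i$ be the union of the earlier blocks joined to $V_i$. Apply the definition of $\beta(H')$ to $h(\,\cdot\mid Z_i)$ on each block, and then that of $\beta(\Gamma)$ to unions of blocks. This gives
\[
\sum_u h(u\mid\Nb_u)\le\beta(H')\sum_i h(V_i\mid Z_i)\le\beta(H')\beta(\Gamma)\,h(V(H)).
\]
So $\beta(H)\le2^d$ by Lemma \ref{lem:nested}.

Now let $U$ be nonempty with $A=\alpha(U,P)\le A_0$. In what follows, an interval is a set of consecutive members of $P(U)$. For an interval $I$, define
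\[
\alpha_i(I)=\alpha\big(U\cap V_i\cap P^{-1}(I),\,P\big),\qquad\Phi(I)=\sum_i\alpha_i(I)\le NA_0 .
\]
These quantities are monotone in $I$, and $\Phi(I)\ge1$ if $I$ is nonempty.

\emph{Step 1: dividing time into slots.} Call a nonempty interval $I$ \emph{stable} if $|I|=1$, or if $I$ contains $N$ disjoint subintervals $I'$ with $\Phi(I')=\Phi(I)$. Such subintervals have $\alpha_i(I')=\alpha_i(I)$ for every $i$.

We show by induction on $\Phi(I)$ that $I$ can be partitioned into at most $N^{\Phi(I)}-1$ stable intervals. This is clear if $I$ is empty or stable. Otherwise, repeatedly cut off the shortest prefix on which $\Phi$ equals $\Phi(I)$. This happens at most $N-1$ times. Split off the last element of each prefix. We obtain at most $N-1$ singletons and at most $N$ intervals of smaller $\Phi$. The total count is at most $N-1+N(N^{\Phi(I)-1}-1)=N^{\Phi(I)}-1$.

Thus $P(U)$ is partitioned into at most $K$ stable intervals $I_1<I_2<\cdots$, called \emph{slots}.

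\emph{Step 2: combining blocks.} Suppose $Y\subseteq V(\Gamma)$ is pairwise blind in $\Gamma$ under a map $\tau$ from $Y$ to slot indices. We claim that
\begin{equation}\label{eq:add}
\sum_{i\in Y}\alpha_i(I_{\tau(i)})\le A .
\end{equation}
For $i\in Y$, take the $i$th from the right among $N$ fixed subintervals witnessing the stability of $I_{\tau(i)}$, or the slot itself if it is a singleton. Choose a pairwise blind subset of $U\cap V_i$ of size $\alpha_i(I_{\tau(i)})$ with times in that subinterval. For $i<j$ in $Y$, either $V_i$ and $V_j$ have no edges between them, or all times chosen in $V_i$ are at least all times chosen in $V_j$. So the union of the chosen sets is pairwise blind, which proves \eqref{eq:add}.

\emph{Step 3: discarding a few blocks.} By \eqref{eq:add}, the indices $i$ with $\alpha_i(I_t)>A/2$ for some $t$ form a clique of $\Gamma$. There are at most $\delta N/6$ of them by Lemma \ref{lem:gadget}(a).

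Next take a maximal family of disjoint pairs $\{i,j\}$ for which some slot $I_t$ has $\alpha_i(I_t),\alpha_j(I_t)>A/3$. Assign such a $t$ to both members of each pair. By \eqref{eq:add}, no three of these indices are pairwise blind. So there are at most $\delta N/6$ pairs by Lemma \ref{lem:gadget}(b).

Discard the blocks of the clique and of the pairs. They contain at most $\delta|H|/2$ vertices.

\emph{Step 4: counting.} In each slot, the values $\alpha_i(I_t)$ of the remaining blocks are at most $A/2$, and at most one exceeds $A/3$. Their sum is at most $A$, by \eqref{eq:add} with $\tau$ constant. They are therefore weakly majorized by $(A/2,A/3,A/6)$. Since the cube is convex and increasing on $[0,\infty)$, the sum of their cubes is at most
\[
A^3\Big(\frac18+\frac1{27}+\frac1{216}\Big)=\frac{A^3}{6}.
\]
Apply the induction hypothesis to $U\cap V_i\cap P^{-1}(I_t)$ for each remaining block and each slot. Summing gives
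\[
|U|\le\frac\delta2|H|+NK\cdot\frac{\delta}{2K}|H'|+6^{1-d}\cdot\frac{A^3}{6}\sum_t|I_t|,
\]
which is \eqref{eq:capacity}.
\end{proof}

To prove Theorem \ref{thm:general}, take $H$ from Lemma \ref{lem:compose} with $A_0=3^d$ and $\delta=12^{-d}/2$. Put $n=|H|$ and $q=n/2^d$. Then $L(H)\le\beta(H)\le r$.

Let $G\in\mathcal G_{n,q}$ be a subgraph of $H$ with assignment $P$, and let $A=\alpha([n],P)$. If $A>3^d$, then $A^3\ge12^d$. Otherwise \eqref{eq:capacity} gives $(1-\delta)2^dq\le6^{-d}A^3q$, so $A^3\ge12^d-\frac12$. As $A$ is an integer, again $A^3\ge12^d$. By Lemma \ref{lem:cover},
\[
L(G)\ge\Lc(G)\ge\alpha(G)-1\ge12^{d/3}-1 .
\]
Finally, $12^{d/3}\ge r^{1.19}$ because $\frac13\log_212>1.19$. \hfill$\blacksquare$

\end{document}
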